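\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\NN}{\operatorname{NN}}
\newcommand{\rec}{\operatorname{rec}}
\newcommand{\OPT}{\operatorname{OPT}}

\title{KNN-Regularized Local Search\\ Achieves Nearly Lossless Outlier Removal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{robust $k$-Means} problem asks for $z$ points to discard so that the rest have the
smallest possible $k$-Means cost. A natural approach is to clean the data first and then run a
standard $k$-Means algorithm once. Jiang and Zhou showed that, if every optimal cluster has at
least $cz$ points with $c>1$, cleaning by $K$-Nearest-Neighbor (KNN) distances loses a constant
factor, which is $5.98$ at $c=3$. We reduce this factor to $1+\epsilon$, for every constant $c>0$
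and every constant $\epsilon>0$. The reduction is deterministic, runs in polynomial time, discards
exactly $z$ points, and makes one call to the $k$-Means algorithm. It is a local search that
applies the KNN score to the centers rather than to the data points. In Euclidean space, a
randomized version runs in time near-linear in the number of points. We also prove that the loss
of $\epsilon$ and an assumption on cluster sizes are both necessary unless $\mathrm P=\mathrm{NP}$,
and that in general metrics the exponent of our runtime has the optimal dependence on $c$ under
Gap-ETH.
\end{abstract}

\section{Introduction}

A few distant points can dominate the $k$-Means objective. The robust $k$-Means problem, introduced
in its $k$-Median form by Charikar et al.~\cite{CKMN}, therefore allows $z$ points to be left out.
It is less well understood than the standard problem. The best ratio we know of in the literature
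is the recent $9+\epsilon$ of Jiang~\cite{Jiang}, whereas standard $k$-Means admits
$4.9+\epsilon$ in general metrics and $3+\ln2+\epsilon$ in Euclidean space~\cite{Spectral}.

Outlier removal connects the two problems. An \emph{$\alpha$-approximate reduction} deletes $z$
points so that the optimal $k$-Means cost of what remains is at most $\alpha$ times the robust
optimum. Any $\beta$-approximation for $k$-Means then gives an $\alpha\beta$-approximation for
robust $k$-Means. Jiang and Zhou~\cite{JZ} studied instances whose optimal clusters all have at
least $cz$ points, for a constant $c>1$. They proved that deleting the points with the largest KNN
distances is a $\Phi(c)$-approximate reduction, and that a variant is $\Psi(c)$-approximate, where
$\Phi(3)=9$ and $\Psi(3)\approx5.98$. Both bounds diverge as $c\to1$. For $c\le1$, the outliers
can form a group as large and as dense as a true cluster, so density alone cannot tell them apart.

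\subsection{Our Contributions}

We ask how much a single round of outlier removal has to lose, and how large the clusters have to
be.

\textbf{Algorithmic Results.}
It turns out that almost nothing has to be lost, and that clusters may be much smaller than $z$.

\begin{thm}[Informal]\label{thm:informal}
Fix any $c>0$ and $\epsilon>0$. On instances whose optimal clusters have at least $cz$ points
each, there is a polynomial-time $(1+\epsilon)$-approximate reduction from robust $k$-Means to
standard $k$-Means.
\end{thm}

Table~\ref{tab:comparison} places this next to earlier work. On these instances, every guarantee
for standard $k$-Means carries over with a loss of $\epsilon$. For example, the Euclidean algorithm
of~\cite{Spectral} gives $3+\ln2+\epsilon<3.7$ for every constant $c>0$, while combining it
with~\cite{JZ} gives about $22$ at $c=3$. The reduction cannot work by finding nearly optimal
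centers, since that is NP-hard. It finds nearly optimal \emph{outliers} without them.

\begin{table}[t]
\centering\small
\caption{Guarantees for robust $k$-Means. The smallest optimal cluster is denoted by $P^*$.}
\label{tab:comparison}
\begin{tabular}{cccccc}
\toprule
Algorithm & Approximation & Centers & Outliers & Assumption & Source\\
\midrule
Combinatorial & $9+\epsilon$ & $k$ & $z$ & None & \cite{Jiang}\\
NKMeans & $9$ (reduction) & $k$ & $2z$ & $|P^*|\ge3z$, optimum known & \cite{Im}\\
TIKMeans & $4$ & $O(k)$ & $z$ & $|P^*|\ge3z$ & \cite{Huang}\\
OKMeans & $9$ (reduction) & $k$ & $z$ & $|P^*|\ge3z$ & \cite{JZ}\\
OKMeans2 & $5.98$ (reduction) & $k$ & $z$ & $|P^*|\ge3z$ & \cite{JZ}\\
CenterKNN & $1+\epsilon$ (reduction) & $k$ & $z$ & $|P^*|\ge cz$, any $c>0$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

The theorem covers any metric with an explicit set of candidate centers, as well as $\mathbb R^D$
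with unrestricted centers. In $\mathbb R^D$, a randomized version takes
$nD\cdot\operatorname{poly}(k,\log n)$ time for fixed $c$ and $\epsilon$
(Theorem~\ref{thm:euclid}). The degrees of our polynomials are very large. Unlike the rules
of~\cite{JZ}, the algorithm is not practical as analyzed, and we report no experiments.
Appendix~\ref{app:okmeans} gives a smaller improvement that costs no extra time: OKMeans2 itself
is a $5.24$-approximate reduction at $c=3$.

\textbf{Hardness Results.}
In general metrics, the remaining limitations of Theorem~\ref{thm:informal} are inherent.

\begin{thm}[Informal]\label{thm:informal2}
Unless $\mathrm P=\mathrm{NP}$, neither the loss of $\epsilon$ nor the assumption on cluster sizes
can be removed from Theorem~\ref{thm:informal}. Under Gap-ETH, the exponent of the runtime must
grow linearly in $1/c$, as ours does.
\end{thm}

\section{Related Work}

\subsection{(Robust) Clustering}
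The first constant ratio for robust $k$-Means was $53.002+\epsilon$~\cite{KLS}. Assumptions of
large optimal clusters appear in~\cite{Im,HLD,Huang,JZ}. Agrawal et al.~\cite{AISX} and Jaiswal and
Kumar~\cite{JK} lose only a factor $1+\epsilon$ with no such assumption, but they call the
outlier-free algorithm a number of times exponential in $z$. On unrestricted instances, multi-swap
local search has an unbounded locality gap~\cite{FKRS}.

Our analysis separates instances on which some centers are cheap to close from those on which
almost all centers are isolated. Splits of this kind are used in~\cite{CGLSS,Spectral} and, with
outliers, in~\cite{Jiang}. The isolated case follows the idea behind the approximation schemes for
stable instances~\cite{ABS,CS}. Lemma~\ref{lem:prune} is the averaging argument used for reverse
greedy~\cite{CKY}. Our starting solution comes from single-swap local search~\cite{Arya,GT} on
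truncated distances, a standard device for outliers~\cite{CKMN,BVX,GR}. The new steps are the
penalty on centers and the argument that transfers outliers from a local optimum to the unknown
optimal centers.

\subsection{Outlier Detection and KNN}
Distance-based outliers go back to Knorr and Ng~\cite{KN}, and ranking by KNN distance to Ramaswamy
et al.~\cite{RRS}. Im et al.~\cite{Im} test whether a ball of radius about $\sqrt{\OPT/z}$ around a
point contains $\Theta(z)$ points. We use the same test at a smaller radius, on candidate centers,
and failing it incurs only a small penalty.

\section{Preliminaries}

\subsection{Problem Definition}

\paragraph{Standard $k$-Means.}
We are given a multiset $X$ of $n$ points and a set $F$ of candidate centers in a metric space with
distance $d$. The set $F$ is finite, except in Section~\ref{sec:euclid}. A \emph{center set} is a
nonempty subset of $F$. For $A\subseteq X$, let $f(A,C)=\sum_{x\in A}d(x,C)^2$ and
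$f(A)=\min_{|C|\le k}f(A,C)$, where $k\le n$.

\paragraph{Clustering with Outliers.}
Given $1\le z<n$, let $Z(C)$ be the $z$ points of $X$ farthest from $C$. All ties are broken in a
fixed way. The robust cost is $f_z(X,C)=f(X\setminus Z(C),C)$, and
$f_z(X)=\min_{|C|\le k}f_z(X,C)$. An $\alpha$-approximate reduction outputs $O\subseteq X$ with
$|O|=z$ and $f(X\setminus O)\le\alpha f_z(X)$.

\subsection{Notations}

\paragraph{Large Clusterings.}
A \emph{$c$-large clustering} consists of a set $Z^*$ of $z$ outliers, a partition of
$X\setminus Z^*$ into $k'\le k$ parts $P_i$ with $|P_i|\ge cz$, and a center $o_i\in F$ for each
part. Its cost is $\sum_i\sum_{x\in P_i}d(x,o_i)^2$; points need not be assigned to their closest
center. We assume $n-z\ge cz$, so that one exists, and write $\OPT_c$ for the least cost. If some
optimal solution has only clusters of size at least $cz$, then $\OPT_c=f_z(X)$.

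\paragraph{Other Useful Notations.}
We write $[m]=\{1,\dots,m\}$. The $K$-th closest point of $X$ to $s$ is $\NN_X(s,K)$, where $s$
itself is counted if it belongs to $X$. The map $s\mapsto d(s,\NN_X(s,K))$ is $1$-Lipschitz. We
use $(a+b)^2\le2a^2+2b^2$ without comment.

\section{Main Results}

We first analyze the reduction for a finite candidate set. We then prove the hardness results, and
finally treat Euclidean space.

\subsection{Analysis of KNN-Regularized Local Search}

\begin{thm}[Restatement of Theorem~\ref{thm:informal}]\label{thm:main}
Let $c>0$ and $0<\epsilon\le1$. Algorithm~\ref{alg:main} deterministically computes, in time
$\epsilon^{-1}n\log^2n\cdot|F|^{O(1+1/(c\epsilon^6))}$, a set $O$ of $z$ points with
\[
f(X\setminus O)\le(1+\epsilon)\OPT_c .
\]
In particular, if every cluster of some optimal solution has size at least $cz$, then one call to a
$\beta$-approximation algorithm $\mathcal A$ for $k$-Means gives at most $k$ centers $C$ with
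$f_z(X,C)\le(1+\epsilon)\beta\cdot f_z(X)$.
\end{thm}

We may assume $|F|>k$, since otherwise $O=Z(F)$ is optimal. We may also assume $f_z(X)>0$, since
otherwise the $k$ candidates that coincide with the most points have robust cost zero. Set
\[
\delta=\frac{\epsilon}{10^6},\qquad q=\frac{32}{c\delta^2},\qquad p=\frac{10q}{\delta^4},\qquad
K=\left\lceil\frac{cz}2\right\rceil,\qquad r_s=d(s,\NN_X(s,K)).
\]
For an estimate $M>0$ of the optimal cost, put $\eta=\delta\sqrt{M/z}$ and $\lambda=\delta M/q$.
A candidate $s$ is \emph{dense} if $r_s\le\eta$, and \emph{sparse} otherwise. Let $\sigma(S)$ count
the sparse centers in $S$. The regularized cost and the truncated cost are
\[
V(S)=f_z(X,S)+\lambda\sigma(S),\qquad h(S)=\sum_{x\in X}\min\{d(x,S),\eta\}^2 .
\]
Note that $h(S)\le f_z(X,S)+\delta^2M$. The algorithm uses three operations.
\begin{itemize}
\item \emph{Swapping.} The neighborhood $\mathcal N(S)$ consists of all center sets $T$ with
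$|T|\le k$, $|T\setminus S|\le p$ and $|S\setminus T|\le p$.
\item \emph{Recentering.} Given $T$, split $X\setminus Z(T)$ into parts $Q_t$ according to the
closest center $t\in T$. Replace each $t$ by a candidate $s$ that minimizes
$f(Q_t,\{s\})+\lambda\sigma(\{s\})$, and call the result $\rec(T)$. Then $V(\rec(T))$ is at most
the sum of these minima, which is at most $V(T)$.
\item \emph{Seeding.} The procedure $\mathrm{Seed}(M)$ starts from any list of $k$ candidates,
with repetitions allowed. For $\lceil4k\ln n\rceil$ rounds, it replaces at most one entry so as to
minimize $h$. Let $T_0$ be the resulting set and $T_1$ its dense members. The procedure returns a
set $S\in\mathcal N(T_1)$ with $V(S)\le M$ if there is one, and fails otherwise.
\end{itemize}

\begin{algorithm}[t]
\caption{\textbf{CenterKNN}$(X,F,k,z,c,\epsilon)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Sort the distinct positive values $1600\cdot2^jd(x,s)^2$, for $x\in X$, $s\in F$,
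$0\le j\le\lceil\log_2n\rceil$
\STATE By binary search, find a value $M$ at which Seed succeeds, and which is either first in the
list or directly follows a value at which Seed fails
\STATE $S\gets\mathrm{Seed}(M)$
\WHILE{some $T\in\mathcal N(S)$ has $V(\rec(T))<V(S)-\delta M$}
\STATE $S\gets\rec(T)$
\ENDWHILE
\STATE $O\gets Z(S)$
\STATE \textbf{return} $\mathcal A(X\setminus O,k)$
\end{algorithmic}
\end{algorithm}

Fix a $c$-large clustering of cost $\Lambda=\OPT_c>0$, and let $C^*=\{o_1,\dots,o_{k'}\}$. By
merging parts, we may assume that the $o_i$ are distinct. We first show that any reasonably good
center set comes close to all but $q$ of the $o_i$.

\begin{lem}\label{lem:exceptional}
Suppose $\Lambda\le M$ and $h(S)\le2M$. Let $s_i$ be the center of $S$ closest to $o_i$, let
$e_i=d(o_i,s_i)$, and let $E=\{i: e_i>\eta/2\text{ or }r_{o_i}>\eta/2\}$. Then $|E|\le q$, both
$o_i$ and $s_i$ are dense for $i\notin E$, and
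\[
\sum_{i\notin E}|P_i|e_i^2\le2\Lambda+2h(S)\le6M .
\]
\end{lem}
\begin{proof}
For $x\in P_i$ we have $\min\{e_i,\eta\}\le d(x,o_i)+\min\{d(x,S),\eta\}$. Squaring and summing
gives
\[
\sum_i|P_i|\min\{e_i,\eta\}^2\le2\Lambda+2h(S)\le6M .
\]
This proves the stated inequality. It also shows that at most $6M/(cz\eta^2/4)=24/(c\delta^2)$
indices have $e_i>\eta/2$. If $r_{o_i}>\eta/2$, then at most $K-1<cz/2$ points lie within $\eta/2$
of $o_i$, so $P_i$ costs at least $cz\eta^2/8$. This happens for at most $8/(c\delta^2)$ indices.
Hence $|E|\le q$. Finally, $r_{s_i}\le r_{o_i}+e_i\le\eta$ for $i\notin E$.
\end{proof}

The next lemma is routine, and its proof is in Appendix~\ref{app:seed}.

\begin{lem}\label{lem:seed}
$\mathrm{Seed}(M)$ succeeds whenever $M\ge1600\Lambda$. Line 2 of Algorithm~\ref{alg:main} finds a
value $M\le3200\Lambda$.
\end{lem}

From now on, $M$ is this value, $S$ is the final center set, and $O=Z(S)$. If $M<\Lambda$, then
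$f(X\setminus O)\le V(S)\le M<\Lambda$ and we are done. We may therefore assume
\begin{equation}\label{eq:local}
\Lambda\le M,\qquad V(S)\le M,\qquad
V(S)\le V(\rec(T))+\delta M\le V(T)+\delta M\quad\text{for all }T\in\mathcal N(S).
\end{equation}
Since $h(S)\le2M$, Lemma~\ref{lem:exceptional} applies to $S$, and we keep its notation
$s_i,e_i,E$. The penalty provides a converse to that lemma: the part of $S$ that is far from $C^*$
can be covered by few small balls.

\begin{lem}\label{lem:cover}
Let $\ell=2q/\delta$. There is a set $L\subseteq S$ with $|L|\le\ell$ such that every center of $S$
is within distance $2\eta$ of $C^*\cup L$.
\end{lem}
\begin{proof}
Let $L_0$ be the set of sparse centers of $S$, so $|L_0|\le M/\lambda=q/\delta$. Let $L_1$ be a
maximal set of dense centers of $S$ that are at distance more than $2\eta$ from $C^*$ and from each
other. The balls of radius $\eta$ around the centers in $L_1$ are disjoint. Each contains at least
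$cz/2$ points of $X$, all farther than $\eta$ from $C^*$. At most
$z+\Lambda/\eta^2\le z(1+\delta^{-2})$ points are that far from $C^*$, so
$|L_1|\le2(1+\delta^{-2})/c\le q$. Take $L=L_0\cup L_1$.
\end{proof}

We will add centers to both $S$ and $C^*$, and then need to return to $k$ centers.

\begin{lem}\label{lem:prune}
Let $A\subseteq X$ and $g>0$, and let $B,T$ be center sets with $|B|\le k-g$ and $|T|\le k+\ell$.
Then there is a set $T'\subseteq T$ of size $\min\{|T|,k\}$ with
\[
f(A,T')\le\Bigl(1+\frac\ell g\Bigr)f(A,T)+\frac{8\ell}g f(A,B).
\]
\end{lem}
\begin{proof}
Assume $|T|>k$. For each $b\in B$, protect the center of $T$ closest to $b$. At least $|T|-k+g$
centers are unprotected. Delete $|T|-k$ of them uniformly at random, so that each is deleted with
probability at most $\ell/g$. For $x\in A$, the center protected by the member of $B$ closest to
$x$ is within distance $2d(x,B)+d(x,T)$ of $x$. So if the closest center of $x$ is deleted, the
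cost of $x$ rises by at most $8d(x,B)^2+d(x,T)^2$. Taking expectations proves the lemma.
\end{proof}

\begin{lem}\label{lem:upper}
Under \eqref{eq:local}, we have $f(X\setminus O)\le\Lambda+222\delta M$.
\end{lem}
\begin{proof}
Let $\Delta_i=\min_{j\ne i}d(o_i,o_j)$, with $\Delta_1=\infty$ if $k'=1$. Split the indices outside
$E$ into
\[
I=\{i\notin E:e_i\le\delta\Delta_i\},\qquad J=\{i\notin E:e_i>\delta\Delta_i\}.
\]
There are two cases. In the first, $S$ itself is nearly optimal. In the second it need not be, but
its outliers are.

\paragraph{Case 1: $|I|\ge k-p$.}
Let $t_i=s_i$ for $i\in I$ and $t_i=o_i$ otherwise, and let $T=\{t_1,\dots,t_{k'}\}$. Then
$d(t_i,o_i)\le\min\{\eta/2,\delta\Delta_i\}$ for every $i$. Since $\delta<1/2$, the $t_i$ are
distinct. Hence $|S\cap T|\ge|I|\ge k-p$, and so $T\in\mathcal N(S)$.

Match each $x\in Z^*\setminus Z(T)$ with a distinct $y\in Z(T)\setminus Z^*$. Then
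\[
d(x,C^*)\le d(x,T)+\eta/2\le d(y,T)+\eta/2\le d(y,C^*)+\eta .
\]
There are at most $z$ such pairs, so Minkowski's inequality gives
\[
f(X\setminus Z(T),C^*)\le(\sqrt\Lambda+\eta\sqrt z)^2\le\Lambda+3\delta M .
\]
Next, consider a point $x$ whose closest centers in $T$ and $C^*$ are $t_i$ and $o_j$. If $i\ne j$,
then
\[
d(x,o_i)\le d(x,t_j)+\delta\Delta_i\le d(x,o_j)+2\delta\,d(o_i,o_j)
\le d(x,o_j)+2\delta\bigl(d(x,o_i)+d(x,o_j)\bigr).
\]
Whether or not $i=j$, it follows that
$d(x,o_i)^2\le\bigl(\frac{1+2\delta}{1-2\delta}\bigr)^2d(x,C^*)^2\le(1+9\delta)d(x,C^*)^2$.
Recentering may replace each $t_i$ by $o_i$, and at most $q$ of the $o_i$ are sparse. Therefore
\[
V(\rec(T))\le(1+9\delta)(\Lambda+3\delta M)+\lambda q\le\Lambda+14\delta M .
\]
By \eqref{eq:local}, $f(X\setminus O)\le V(S)\le\Lambda+15\delta M$.

\paragraph{Case 2: $|I|<k-p$.}
With $L$ from Lemma~\ref{lem:cover}, define
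\[
S^+=S\cup\{o_i:i\in E\},\qquad C^+=C^*\cup L .
\]
Each set has at most $k+\ell$ centers, and every center of either is within $2\eta$ of the other
set.

\emph{Step 1: extra centers are cheap to remove.}
For $i\in J$, choose $\nu(i)\ne i$ with $d(o_i,o_{\nu(i)})=\Delta_i$. Mark every index
independently with probability $1/2$, and let $J'$ consist of the marked $i\in J$ for which
$\nu(i)$ is unmarked. Fix an outcome with $|J'|\ge|J|/4$, and let
$B=\{o_i:i\notin J'\}\cup L$. We have $k-k'+|J|=k-|I|-|E|>p-q$. With $g=\ell/\delta^3=p/5$, this
gives
\[
|B|\le k-\frac{p-q}4+\ell\le k-g .
\]
For $i\in J'$, the center $o_{\nu(i)}$ is in $B$, so
$d(o_i,B)\le\Delta_i<e_i/\delta\le\eta/(2\delta)$. By Lemma~\ref{lem:exceptional},
$f(X\setminus Z^*,B)\le2\Lambda+12M/\delta^2$. Moreover, every center of $S$ is within
$2\eta+\eta/(2\delta)\le\eta/\delta$ of $B$. Hence
$f(Z^*\setminus O,B)\le2f(X\setminus O,S)+2z\eta^2/\delta^2\le4M$.

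Thus $f(A,B)\le13M/\delta^2$ for both $A=X\setminus Z^*$ and $A=X\setminus O$. For either choice of
$A$, let $T$ be a center set with $|T|\le k+\ell$ and $f(A,T)\le14M$. Since $\ell/g=\delta^3$,
Lemma~\ref{lem:prune} gives $T'\subseteq T$ of size $\min\{|T|,k\}$ with
\begin{equation}\label{eq:prune}
f(A,T')\le f(A,T)+14\delta^3M+104\delta M\le f(A,T)+105\delta M .
\end{equation}

\emph{Step 2: for the centers $S^+$, the set $O$ is almost as good as $Z^*$.}
Lemma~\ref{lem:exceptional} gives $f(X\setminus Z^*,S^+)\le2\Lambda+12M\le14M$. Apply
\eqref{eq:prune} with $A=X\setminus Z^*$ and $T=S^+$, and call the result $S'$. It arises from $S$
by adding at most $q$ centers and deleting at most $q$. So $S'\in\mathcal N(S)$ and
$\lambda\sigma(S')\le\lambda\sigma(S)+\delta M$. By \eqref{eq:local},
\begin{equation}\label{eq:compare}
f(X\setminus O,S^+)\le f_z(X,S)\le f_z(X,S')+2\delta M\le f(X\setminus Z^*,S^+)+107\delta M .
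\end{equation}

\emph{Step 3: the same holds for the centers $C^+$.}
Write $u_x=d(x,S^+)$ and $v_x=d(x,C^+)$, so that $|u_x-v_x|\le2\eta$. Summed over all $n$ points,
this error could be large. But when two outlier sets are compared, all except at most $2z$ points
cancel:
\begin{align*}
&\bigl[f(X\setminus O,C^+)-f(X\setminus Z^*,C^+)\bigr]
-\bigl[f(X\setminus O,S^+)-f(X\setminus Z^*,S^+)\bigr]\\
&\qquad=\sum_{x\in Z^*\setminus O}(v_x^2-u_x^2)+\sum_{x\in O\setminus Z^*}(u_x^2-v_x^2)\\
&\qquad\le\sum_{x\in Z^*\setminus O}(4\eta u_x+4\eta^2)
+\sum_{x\in O\setminus Z^*}(4\eta v_x+4\eta^2).
\end{align*}
Here $\sum_{Z^*\setminus O}u_x^2\le f_z(X,S)\le M$ and $\sum_{O\setminus Z^*}v_x^2\le\Lambda\le M$.
By Cauchy--Schwarz, each of the last two sums is at most
$4\eta\sqrt{zM}+4z\eta^2\le5\delta M$. Using \eqref{eq:compare} and
$f(X\setminus Z^*,C^+)\le\Lambda$, we obtain
\[
f(X\setminus O,C^+)\le\Lambda+117\delta M\le14M .
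\]
Finally, apply \eqref{eq:prune} with $A=X\setminus O$ and $T=C^+$. This gives at most $k$ centers
whose cost on $X\setminus O$ is at most $\Lambda+222\delta M$.
\end{proof}

Since $M\le3200\Lambda$, we have $222\delta M\le\epsilon\Lambda$. The centers $C$ returned by
$\mathcal A$ then satisfy
\[
f_z(X,C)\le f(X\setminus O,C)\le\beta f(X\setminus O)\le(1+\epsilon)\beta\OPT_c .
\]
For the runtime, recall that $k<|F|$. With linear-time selection, each of $r_s$, $h$, $V$ and
$\rec$ takes $n|F|^{O(1)}$ time. A neighborhood contains $|F|^{O(1+p)}$ sets, and
$p=O(1/(c\epsilon^6))$. The algorithm sorts $O(n|F|\log n)$ values and calls Seed
$O(\log(n|F|))$ times. It makes at most $1/\delta$ improving steps, because $V$ starts at most at
$M$. This proves Theorem~\ref{thm:main}.

\subsection{Hardness of Outlier Removal}

We use two results on the following problem, which we call \emph{Gap Coverage}: given sets
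$A_1,\dots,A_m\subseteq U$, some $k$ of which cover $U$, find $k$ sets that cover more than
$\frac23|U|$ elements. Since $2/3>1-1/e$, this is NP-hard~\cite{Feige}. Under Gap-ETH, it cannot be
solved in time $\Gamma(k)(m+|U|)^{o(k)}$ for any function $\Gamma$~\cite{Manurangsi}.

\begin{thm}[Restatement of Theorem~\ref{thm:informal2}]\label{thm:hard}
Let $N=n+|F|$, and consider instances in which every cluster of every optimal solution has size at
least $cz$.
\begin{enumerate}
\item Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $1.01$-approximate reduction for
$c=1/k$.
\item Unless $\mathrm P=\mathrm{NP}$, there is no fixed $c>0$ for which a
$(1+\epsilon)$-approximate reduction runs in time $\operatorname{poly}(N,1/\epsilon)$.
\item Under Gap-ETH, no $1.01$-approximate reduction runs in time $\Gamma(c)N^{o(1/c)}$ as
$c\to0$, for any function $\Gamma$.
\end{enumerate}
\end{thm}
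\begin{proof}
A reduction outputs no centers, so hardness of $k$-Means is not enough. We add a Hadamard code to
the usual coverage metric~\cite{GK}, so that the outliers reveal the centers.

\emph{Construction.}
Take a Gap Coverage instance with $k\ge9$; smaller $k$ can be solved by enumeration. Choose $b$
with $m<2^b\le2m$, identify $[m]$ with distinct nonzero vectors of $\mathbb F_2^b$, and let
$w=2^{b-1}|U|$. For an integer $a\ge0$, create the following points:
\begin{itemize}
\item $k2^{b-1}$ copies of each element of $U$, which makes $kw$ \emph{element points};
\item for each $i\in[k]$, a \emph{block} $W_i$ of $2w$ points, with $|U|$ copies of each vector in
$\mathbb F_2^b$;
\item for each $i\in[k]$, a group of $aw$ \emph{anchors}.
\end{itemize}
Let $H_{ij}=\{y\in W_i:\langle y,j\rangle=0\}$. Then $|H_{ij}|=w$, and
$|H_{ij}\cap H_{ij'}|=w/2$ for $j\ne j'$. The candidates are the pairs $(i,j)\in[k]\times[m]$.
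Candidate $(i,j)$ \emph{covers} the copies of $A_j$, the set $H_{ij}$, and the anchors of group
$i$. It is at distance $1$ from the points it covers and $3$ from all other points. Two distinct
points, or two distinct candidates, are at distance $2$. This is a metric. Set $z=kw$, so that
$n-z=(a+2)kw$.

A cover of $U$, with one set placed in each block, covers $n-z$ points. Hence $f_z(X)=(a+2)kw$.
Any optimal solution must cover all anchors and $kw$ block points, which forces one center per
block. Its clusters therefore have size at least $(a+1)w=\frac{a+1}kz$.

\emph{Decoding.}
Suppose $f(X\setminus O)\le\bigl(1+\frac1{50(a+2)}\bigr)f_z(X)$, and let $C$ be a set of $k$
centers attaining $f(X\setminus O)$. An uncovered point costs $8$ more than a covered one. So with
$\theta=1/400$, at most $\theta kw$ points of $X\setminus O$ are uncovered, and at most
$(1+\theta)kw$ points of $X$ are. At least $kw$ block points are uncovered. Thus the sets used by
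$C$ cover at least a $1-\theta$ fraction of $U$, and the set $Y_C$ of covered block points
satisfies $(1-\theta)kw\le|Y_C|\le kw$.

A block with $t\ge2$ centers has at most $(t+1)w/2\le3tw/4$ covered points. So at most $4\theta k$
centers share their block with another center. Let $Y$ be the set of block points outside $O$.
Then $|Y|\ge kw\ge|Y_C|$ and $|Y\setminus Y_C|\le\theta kw$, which gives
$|Y\triangle Y_C|\le2\theta kw$. Hence at most $4\theta k$ blocks contain $w/2$ or more points of
$Y\triangle Y_C$.

For each $i$, decode the index $j$ that minimizes $|H_{ij}\triangle(Y\cap W_i)|$. This uses only
$O$. Distinct codewords differ in $w$ points. So if a block has exactly one center and fewer than
$w/2$ points of $Y\triangle Y_C$, that center is decoded correctly. We thus recover all but
$8\theta k$ of the centers of $C$.

Separately, choose $\lceil k/4\rceil$ sets by the greedy coverage rule. Every $A_j$ then has at
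most $4|U|/k$ elements outside their union. Together, the greedy and decoded sets cover at least a
$1-\theta-32\theta>0.9$ fraction of $U$, and there are at most $4k/3$ of them. Assign each covered
element to one of these sets that contains it, and keep the $k$ sets that receive the most
elements. They cover at least $\frac34\cdot0.9>\frac23$ of $U$, which solves Gap Coverage.

Taking $a=0$ proves statements 1 and 3. Taking $a=\lceil ck\rceil$ and $\epsilon=1/(50(a+2))$
proves statement 2.
\end{proof}

\subsection{Candidate Centers and Runtime Analysis}\label{sec:euclid}

The runtime in Theorem~\ref{thm:main} is near-linear in $n$, and only $|F|$ carries a large
exponent. In Euclidean space it is therefore enough to find a short list of candidates. The next
lemma is proved in Appendix~\ref{app:candidates}.

\begin{lem}\label{lem:candidates}
Let $X\subset\mathbb R^D$, with centers allowed anywhere, and let $c,\epsilon\in(0,1]$. For some
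$R=(2k\log n/(c\epsilon))^{O(1/\epsilon)}$, one can compute in time $O(nDR)$ a set $F'$ of at most
$R$ points with the following property. With probability at least $1-1/n$, some $c$-large
clustering with centers in $F'$ costs at most $(1+\epsilon)\OPT_c$.
\end{lem}

\begin{thm}\label{thm:euclid}
In the same setting, a randomized algorithm running in time
$nD\cdot(2k\log n/(c\epsilon))^{O(1/(c\epsilon^7))}$ outputs a set $O$ of $z$ points such that
$f(X\setminus O)\le(1+\epsilon)\OPT_c$ with probability at least $1-1/n$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:candidates}, and then Theorem~\ref{thm:main} with candidate set $F'$, both
with accuracy $\epsilon/3$. Allowing centers outside $F'$ can only lower $f(X\setminus O)$.
\end{proof}

For a deterministic polynomial-time version, let $F'$ contain the means of all multisets of
$\lceil3/\epsilon\rceil$ points of $X$. By \eqref{eq:mean} below, this loses a factor of at most
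$1+\epsilon/3$.

\section{Conclusion}

When the optimal clusters have $\Omega(z)$ points each, outliers can be chosen once, in polynomial
time and before the $k$-Means algorithm is run, at a loss of only $1+\epsilon$. On such instances,
robust $k$-Means is no harder to approximate than standard $k$-Means.

\begin{thebibliography}{99}\small
\bibitem{AISX} A. Agrawal, T. Inamdar, S. Saurabh, J. Xue. Clustering what matters: optimal approximation for clustering with outliers. arXiv:2212.00696.
\bibitem{Spectral} A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma, E. van Wijland. Spectral dual fitting for $k$-means. arXiv:2607.14654.
\bibitem{Arya} V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for $k$-median and facility location problems. SIAM J. Comput., 2004.
\bibitem{ABS} P. Awasthi, A. Blum, O. Sheffet. Stability yields a PTAS for $k$-median and $k$-means clustering. FOCS 2010.
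\bibitem{BVX} A. Bhaskara, S. Vadgama, H. Xu. Greedy sampling for approximate clustering in the presence of outliers. NeurIPS 2019.
\bibitem{CKMN} M. Charikar, S. Khuller, D. Mount, G. Narasimhan. Algorithms for facility location problems with outliers. SODA 2001.
\bibitem{CAZ} J. Chen, E. Sadeqi Azer, Q. Zhang. A practical algorithm for distributed clustering and outlier detection. NeurIPS 2018.
\bibitem{CKY} M. Chrobak, C. Kenyon, N. Young. The reverse greedy algorithm for the metric $k$-median problem. Inf. Process. Lett., 2006.
\bibitem{CGLSS} V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, O. Svensson. A $(2+\varepsilon)$-approximation algorithm for metric $k$-median. arXiv:2503.10972.
\bibitem{CS} V. Cohen-Addad, C. Schwiegelshohn. On the local structure of stable clustering instances. FOCS 2017.
\bibitem{Feige} U. Feige. A threshold of $\ln n$ for approximating set cover. J. ACM, 1998.
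\bibitem{FKRS} Z. Friggstad, K. Khodamoradi, M. Rezapour, M. Salavatipour. Approximation schemes for clustering with outliers. arXiv:1707.04295.
\bibitem{GR} C. Grunau, V. Rozho\v{n}. Adapting $k$-means algorithms for outliers. ICML 2022.
\bibitem{GK} S. Guha, S. Khuller. Greedy strikes back: improved facility location algorithms. J. Algorithms, 1999.
\bibitem{GT} A. Gupta, K. Tangwongsan. Simpler analyses of local search algorithms for facility location. Preprint, 2008.
\bibitem{Huang} J. Huang, Q. Feng, Z. Huang, J. Xu, J. Wang. Near-linear time approximation algorithms for $k$-means with outliers. ICML 2024.
\bibitem{HLD} J. Huang, W. Liu, H. Ding. Is simple uniform sampling effective for center-based clustering with outliers: when and why? arXiv:2103.00558.
\bibitem{Im} S. Im, M. Montazer Qaem, B. Moseley, X. Sun, R. Zhou. Fast noise removal for $k$-means clustering. AISTATS 2020.
\bibitem{IKI} M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. SoCG 1994.
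\bibitem{JK} R. Jaiswal, A. Kumar. Clustering what matters in constrained settings. arXiv:2305.00175.
\bibitem{JKS} R. Jaiswal, A. Kumar, S. Sen. A simple $D^2$-sampling based PTAS for $k$-means and other clustering problems. Algorithmica, 2014.
\bibitem{Jiang} T. Jiang. A combinatorial $(9+\epsilon)$-approximation for $k$-means with outliers. arXiv:2612.26117.
\bibitem{JZ} T. Jiang, Y. Zhou. Simple KNN-based outlier detection achieves robust clustering. arXiv:2605.07130.
\bibitem{KN} E. Knorr, R. Ng. Algorithms for mining distance-based outliers in large datasets. VLDB 1998.
\bibitem{KLS} R. Krishnaswamy, S. Li, S. Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. STOC 2018.
\bibitem{Manurangsi} P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem). SODA 2020.
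\bibitem{MP} R. Mettu, C. G. Plaxton. Optimal time bounds for approximate clustering. Machine Learning, 2004.
\bibitem{RRS} S. Ramaswamy, R. Rastogi, K. Shim. Efficient algorithms for mining outliers from large data sets. SIGMOD 2000.
\end{thebibliography}

\appendix
\begin{center}{\bf\Large Appendix}\end{center}

\section{Future Work}
\begin{enumerate}
\item \textbf{Dependence on the accuracy.} We have not optimized the factor $\epsilon^{-6}$ in the
swap size. What ratio does the regularized search achieve with single swaps?
\item \textbf{Euclidean space.} Theorem~\ref{thm:hard} uses a general metric. We do not know whether
the exponent of $k$ in Theorem~\ref{thm:euclid} can be made independent of $c$ and $\epsilon$.
\end{enumerate}

\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:seed}}\label{app:seed}

We first recall the single-swap argument of~\cite{Arya,GT}, in the metric
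$\bar d=\min\{d,\eta\}$. Let $T$ be a list of $k$ candidates, and map each $o\in C^*$ to its
closest entry $\pi(o)$ of $T$. If $o$ is the only preimage of $\pi(o)$, pair the two. Suppose $j$
centers of $C^*$ are left. They have at most $j/2$ images, so at least $j/2$ entries have no
preimage. Pair the remaining centers with such entries, using each at most twice.

Let $a_x=\bar d(x,C^*)$ and $b_x=\bar d(x,T)$, and let $o(x)$ be the center of $C^*$ closest to
$x$. For a pair $(t,o)$, replace $t$ by $o$. Send the points with $o(x)=o$ to $o$. Send every other
point served by $t$ to $\pi(o(x))$, which is a different entry at distance at most $2a_x+b_x$.
Summed over all pairs, the changes in $h$ are at most
\[
\sum_x(a_x^2-b_x^2)+2\sum_x(4a_x^2+4a_xb_x)\le41h(C^*)-\tfrac12h(T),
\]
where we used $8a_xb_x\le32a_x^2+b_x^2/2$. So if $h(T)\ge164h(C^*)$, some swap multiplies $h$ by at
most $1-1/(4k)$.

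Now let $M\ge1600\Lambda$. Then $h(C^*)\le\Lambda+\delta^2M\le M/800$. Initially
$h\le n\eta^2\le nM/800$, and $h$ never increases. After $\lceil4k\ln n\rceil$ rounds, we therefore
have $h(T_0)\le164M/800$. Apply Lemma~\ref{lem:exceptional} to $T_0$, and let
$W=\{s_i:i\notin E\}\cup\{o_i:i\in E\}$. Then $|W|\le k$ and
$W\subseteq T_1\cup\{o_i:i\in E\}$. By deleting at most $q$ centers outside $W$ from this union, we
get a set $S\in\mathcal N(T_1)$ with $W\subseteq S$ and $\sigma(S)\le q$. It satisfies
\[
V(S)\le2\Lambda+2\sum_{i\notin E}|P_i|e_i^2+\lambda q\le6\Lambda+4h(T_0)+\delta M\le M .
\]
Hence $\mathrm{Seed}(M)$ succeeds.

If $\rho$ is the largest distance $d(x,o_i)$ with $x\in P_i$, then $\rho^2\le\Lambda\le n\rho^2$.
So the list in Line 1 contains a value $M_0\in[1600\Lambda,3200\Lambda]$, and every value from
$M_0$ on succeeds. Unless the first value succeeds, binary search keeps a failing lower end and a
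succeeding upper end until they are adjacent. The lower end is then less than $M_0$, so the upper
end is at most $M_0$. \qed

\subsection{Proof of Lemma~\ref{lem:candidates}}\label{app:candidates}

We combine successive sampling~\cite{MP,CAZ} with means of small samples~\cite{IKI}, and replace
points by nearby sampled points as in~\cite{JKS}. Let $P$ be a finite multiset with mean $\mu$, and
let $\bar x$ be the mean of $\tau$ independent uniform points of $P$. Then, for every point $o$,
\begin{equation}\label{eq:mean}
f(P,\{o\})=f(P,\{\mu\})+|P|\,\|o-\mu\|^2,\qquad
\mathbb E\bigl[|P|\,\|\bar x-\mu\|^2\bigr]=f(P,\{\mu\})/\tau .
\end{equation}

Set $\tau=\lceil8/\epsilon\rceil$, $b=\lceil\max\{8/c,128k/\epsilon\}\rceil$ and
$s=2(b+1)\tau\lceil20\ln n\rceil$. Start with $U_0=X$. While $U_j$ is nonempty, draw a sequence
$Y_j$ of $s$ independent uniform points of $U_j$, and let $U_{j+1}$ be the
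$\lfloor|U_j|/2\rfloor$ points of $U_j$ farthest from $Y_j$. Afterwards, draw a fresh sequence
$Y_j'$ of $s$ independent uniform points from each nonempty $U_j$. Let $Y$ contain all sampled
points, and let $F'$ contain the means of all multisets of $\tau$ points of $Y$. The size and time
bounds follow from $|Y|=O(s\log n)$.

Fix a $c$-large clustering of cost $\Lambda=\OPT_c$, whose centers are the means of its parts.
Consider a round with $|U_j|\ge8z$. Set aside the following points of $U_j$: those in $Z^*$; those
whose cost in the clustering exceeds $8\Lambda/|U_j|$; and then those whose part has fewer than
$|U_j|/(8k)$ points left. Each of these three groups has at most $|U_j|/8$ points. Except with
probability $ke^{-s/(8k)}\le n^{-19}$, the sample $Y_j$ contains a remaining point of every part
that has one. In that event, at least $5|U_j|/8$ points have squared distance at most
$32\Lambda/|U_j|$ to $Y_j$, and so
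\begin{equation}\label{eq:layer}
d(x,Y_j)^2\le32\Lambda/|U_j|\qquad\text{for all }x\in U_j\setminus U_{j+1}.
\end{equation}
Condition on all the $Y_j$, and suppose that \eqref{eq:layer} holds in every round with
$|U_j|\ge8z$.

Fix a part $P$ with mean $\mu$, and let $j$ be the first index with $|U_j|\le b|P|$. The set $U_j$
is nonempty, and all earlier sets have more than $b|P|\ge8z$ points. By \eqref{eq:layer}, every
$x\in P\setminus U_j$ has a point $\phi(x)\in Y$ with $\|x-\phi(x)\|^2\le32\Lambda/(b|P|)$. Put
$\phi(x)=x$ for $x\in P\cap U_j$.

For the analysis only, replace each entry of $Y_j'$, independently with probability
$|P\setminus U_j|/|P\cup U_j|$, by a uniform point of $P\setminus U_j$. The resulting entries are
independent and uniform on $P\cup U_j$. Each lies in $P$ with probability at least $1/(b+1)$, and
every entry $x$ that lies in $P$ has $\phi(x)\in Y$.

Split the entries into $\lceil20\ln n\rceil$ groups of size $2(b+1)\tau$. By Markov's inequality
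for the waiting time, a group has at least $\tau$ entries in $P$ with probability at least $1/2$.
Given this, the first $\tau$ of them are independent and uniform on $P$. With probability at least
$1/2$, their mean $\bar x$ satisfies $|P|\,\|\bar x-\mu\|^2\le2f(P,\{\mu\})/\tau$. The mean
$o\in F'$ of their images under $\phi$ then satisfies
\[
f(P,\{o\})\le f(P,\{\mu\})+2|P|\,\|\bar x-\mu\|^2+2|P|\,\|o-\bar x\|^2
\le\Bigl(1+\frac4\tau\Bigr)f(P,\{\mu\})+\frac{64\Lambda}b .
\]
All groups fail with probability at most $(3/4)^{20\ln n}\le n^{-5}$. There are at most $n$ rounds
and $n$ parts, so the total failure probability is at most $1/n$. Summing over the parts gives cost
at most $(1+4/\tau+64k/b)\Lambda\le(1+\epsilon)\Lambda$. \qed

\section{Extension to $k$-Median}

If $d$ is a metric then so is $\sqrt d$, and $k$-Median under $d$ is $k$-Means under $\sqrt d$.
Theorem~\ref{thm:main} therefore holds unchanged for robust $k$-Median with a finite candidate set.
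This replaces the factor $\zeta(c)$ of~\cite{JZ}, which is about $2.15$ at $c=3$, by $1+\epsilon$
for every constant $c>0$.

\section{A Sharper Bound for OKMeans2}\label{app:okmeans}

The rule OKMeans2 of~\cite{JZ} removes the set $O$ of $z$ points with the largest scores
$s_x=\sum_{i=z+1}^{cz}d(x,\NN_X(x,i))$.

\begin{thm}
Let $c\ge2$ with $cz$ an integer, and suppose that every cluster of an optimal solution has size at
least $cz$. Then OKMeans2 is a $\frac{(1+\sqrt{c+2})^2}{c-1}$-approximate reduction.
\end{thm}

This is less than $5.24$ at $c=3$ and less than $2.22$ at $c=10$, compared with $5.98$ and $2.96$
in~\cite{JZ}.

\begin{proof}
Let $\rho_x$ be the distance from $x$ to the optimal centers, and let $m=(c-1)z\ge z$. Let $u$ and
$v$ be the averages of the $m$ largest and the $z$ largest values of $\rho$ among the inliers. For
an inlier $y$, passing through its center gives $s_y\le m(\rho_y+u)$. For any point $x$, the $i$-th
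closest inlier is no farther than $\NN_X(x,z+i)$, which gives $m\rho_x\le s_x+mu$.

Match each optimal outlier $x\notin O$ with a distinct inlier $y\in O$. Since $s_x\le s_y$, we have
$\rho_x\le\rho_y+2u$. Therefore $f(X\setminus O)\le f_z(X)+4zu(u+v)$.

View $\rho$ as a vector indexed by the inliers, so that $\|\rho\|^2=f_z(X)$. Let $a$ and $a'$ be
the uniform probability vectors on its $m$ largest and $z$ largest coordinates, with nested
supports, and let $b=a+a'$. Then $\|a\|^2=1/m$, $\langle a,b\rangle=2/m$ and $\|b\|^2=(c+2)/m$.
The largest eigenvalue of $ab^\top+ba^\top$ is $\langle a,b\rangle+\|a\|\|b\|$, so
\[
4zu(u+v)=4z\langle a,\rho\rangle\langle b,\rho\rangle\le\frac{4+2\sqrt{c+2}}{c-1}f_z(X).
\]
Adding $f_z(X)$ gives the claimed ratio.
\end{proof}

\end{document}
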